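# Adversarial Sequence Tagging under Edit Distance: Approximate Best Responses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial and maximum margin sequence predictors are trained by repeatedly finding an output that has both a high score and a high loss. For the Hamming loss, the Viterbi algorithm does this. For edit distance, existing methods either take exponential time in the worst case or substitute a decomposable loss. We give a deterministic polynomial-time algorithm that works on any weighted lattice with paths of length at most $T$. It gives up nothing in score and a factor of at most $2\lceil\log_2T\rceil-1$ in edit distance. For linear-chain models whose transition scores have range $B$, we obtain best responses with a factor of $O(\log(2+B))$ on the loss, regardless of length, tag set, and unary scores. The factor is an absolute constant when $B=O(\log T)$. In contrast, every fixed pairwise substitute for edit distance can lose a factor of $\Omega(T)$. As a consequence, the value of the adversarial training game and the minimum structured hinge loss under edit distance can both be approximated within $O(\log T)$, up to any additive tolerance, in polynomial time.

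## 1 Introduction

Li *et al.* [2016] formulate sequence tagging as a game between a predictor and an adversary who must reproduce statistics of the training data. Their motivation is to use the actual evaluation loss, and they suggest that many sequence losses become tractable this way. Their algorithms depend on one subroutine: finding the label sequence that maximizes loss plus score. They solve it for the Hamming loss, which is a sum over positions. Structural support vector machines need the same subroutine, under the name *loss-augmented inference* [Tsochantaridis *et al.*, 2004].

Speech recognition, handwriting recognition, and transliteration are instead evaluated by edit distance. This loss is a minimum over alignments. Dynamic programming finds the path *closest* to a reference, because it can minimize over paths and alignments together. The adversary needs the *farthest* path, which is a maximum over paths of a minimum over alignments. To our knowledge, no polynomial-time algorithm with a subpolynomial approximation factor was known for this problem.

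We obtain such algorithms. The factors below multiply the loss and leave the score exact (Definition 1). The contributions are:

1. Any fixed substitute loss that decomposes over windows of $w$ tags can lose a factor of $T/(4w)$, even with two tags and no transition scores (Theorem 1).
2. On every weighted lattice, a factor of $2\lceil\log_2T\rceil-1$ is achievable in polynomial time (Theorem 2). A factor of $O(\log T)$ is achievable on parse forests (Theorem 5).
3. On linear chains with transition range $B$, a factor of $O(\log(2+B))$ is achievable in polynomial time. An absolute constant is achievable in time $2^{O(B)}$ times a polynomial (Theorem 3).
4. The value of the adversarial game under edit distance can be approximated within $O(\log T)$, up to an additive tolerance. The algorithm also returns a Viterbi predictor and a certified bound on its worst-case loss (Theorem 4).

The results are theoretical. We have not optimized the polynomials, and the absolute constant in item 3 is large.

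## 2 Background and Related Work

### 2.1 Notation

A *lattice* is a directed acyclic graph with a source and a sink. Each arc carries a rational score and either a letter or the empty string. A *path* runs from source to sink, and a *segment* runs between any two nodes. Paths have at most $T$ arcs, where $T\ge2$. The score $\psi$ of a path or segment is the sum of its arc scores. When measuring distances, we identify each with the string it spells.

A *linear chain* with $k$ tags has outputs $y\in[k]^T$ and scores
$$\psi(y)=\sum_{t=1}^Ta_t(y_t)+\sum_{t=1}^{T-1}b_t(y_t,y_{t+1}).$$
Its trellis is a lattice. Its *transition range* is $B=\max_t(\max b_t-\min b_t)$. The unary scores $a_t$ are unrestricted.

We write $\operatorname{ed}$ for unit-cost edit distance. It is a metric with three standard properties:

- **(E1)** $\operatorname{ed}(z_1\cdots z_m,z'_1\cdots z'_m)\le\sum_i\operatorname{ed}(z_i,z'_i)$.
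- **(E2)** Given $y=z_1\cdots z_m$, any string $u$ can be cut as $u_1\cdots u_m$ so that $\operatorname{ed}(y,u)=\sum_i\operatorname{ed}(z_i,u_i)$.
- **(E3)** Distance is at least the difference in lengths. The distance between two substrings of one string is at most the sum of the displacements of their endpoints.

For a nonempty finite set $\mathcal U$ of references, let $\operatorname{ed}(\mathcal U,y)=\min_{u\in\mathcal U}\operatorname{ed}(u,y)$. Let $\pi(z)$ be a substring of a reference that is nearest to $z$. The empty substring is allowed, and ties are broken by a fixed rule. Let $\delta(z)=\operatorname{ed}(z,\pi(z))$. Both are computable in polynomial time. By (E2), disjoint pieces $z_1,\dots,z_m$ of $y$ satisfy
$$\sum_i\delta(z_i)\le\operatorname{ed}(\mathcal U,y).\tag{1}$$

### 2.2 Loss-Augmented Inference

Exact loss-augmented inference maximizes $\operatorname{ed}(u,y)+\psi(y)$. Automata methods can handle edit distance exactly, but their determinization step can be exponential [Mohri, 2003; Cortes *et al.*, 2018]. We use the following notion of approximation.

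**Definition 1.** *A path $\check y$ is an $\alpha$-best response to a string $u$ if*
$$\alpha\operatorname{ed}(u,\check y)+\psi(\check y)\ \ge\ \operatorname{ed}(u,y)+\psi(y)\qquad\text{for every path }y.$$

This is the form of guarantee used in Lagrangian approximation algorithms [Jain and Vazirani, 2001]. It differs from a multiplicative guarantee on the whole objective at fixed scores [Finley and Joachims, 2008]. It suffices for learning because the learner can rescale the scores.

### 2.3 Decomposable Substitutes

A common practice is to replace edit distance by a local loss, such as the Hamming loss [Sha and Saul, 2006], and then apply the Viterbi algorithm. The next theorem shows that no fixed choice of such a loss gives a useful worst-case guarantee.

**Theorem 1.** *Let $u=(0^w1^w)^m$ and $T=2wm$. Let $g$ be any function on $\{0,1\}^T$ that is a sum of terms, each depending on at most $w$ consecutive tags. For every $\alpha$ with $0<\alpha<T/(4w)$, there are unary scores $\psi$ for which the unique maximizer of $g+\psi$ is not an $\alpha$-best response to $u$.*

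*Proof.* Let $P$ contain the first position of every run of $u$ except the first run. For $Q\subseteq P$, let $u^Q$ be $u$ with the positions in $Q$ flipped. Each window meets $P$ at most once. Hence $g(u^Q)=g(u)+\Gamma(Q)$ for an additive set function $\Gamma$.

The string $u^P$ is $u$ shifted by one position, so $\operatorname{ed}(u,u^P)\le2$. Let $Q_1$ contain the first positions of the runs of ones. Counting zeros gives $\operatorname{ed}(u,u^{Q_1})\ge m$. Use large unary penalties to force maximizers to agree with $u$ outside $P$, and let $\eta>0$ be small.

Case 1: $\Gamma(P)\ge m$. Set $\psi(u^Q)=-\Gamma(Q)+\eta|Q|$. The maximizer is $u^P$. Its left side in Definition 1 is at most $2\alpha-m+\eta|P|<0$. The right side at $y=u$ is zero.

Case 2: $\Gamma(P)<m$. Set $\psi(u^Q)=-\Gamma(Q)-\eta|Q|$. The maximizer is $u$, whose left side is zero. The right sides at $u^{Q_1}$ and $u^{P\setminus Q_1}$ sum to at least $m-\Gamma(P)-\eta|P|>0$. So one of them is positive. □

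### 2.4 Adversarial Estimation and String Algorithms

Adversarial prediction has been developed for multivariate measures such as the F-score [Wang *et al.*, 2015]. Nowak-Vila *et al.* [2020] give efficient algorithms when the loss is bilinear in a tractable embedding of the outputs. Neither provides an oracle for edit distance. Recent approximation schemes for edit distance [Mao and Rubinstein, 2026] compare two explicit strings and do not address maximization over a lattice.

We borrow two ideas from string algorithms. Farhadi *et al.* [2020] summarize a block by its nearest substring of a known string. Applied recursively, their method loses a factor exponential in the recursion depth. Andoni *et al.* [2010] approximate edit distance by a sum over scales.

The new observation here concerns what replaces a segment. If it is another *actual segment of the lattice*, with the same endpoints and no smaller score, then the error of the replacement is itself a lower bound on the loss of an available path. Errors then add across the levels of the recursion instead of multiplying.

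## 3 Adversarial Edit Distance Games

### 3.1 Adversarial Formulation

Each input $x$ determines a lattice. Features $\Phi(x,y)\in\mathbb Q^d$ add over its arcs, and each training label is a path. With $\tilde P$ the empirical distribution, the game of Li *et al.* [2016] under edit distance has value
$$V=\min_{\hat P}\max_{\check P}\ \mathbb E_{\tilde P(x)\hat P(\hat y|x)\check P(\check y|x)}\big[\operatorname{ed}(\hat Y,\check Y)\big]\tag{2}$$
$$\text{such that: }\ \mathbb E_{\tilde P(x)\check P(\check y|x)}[\Phi(X,\check Y)]=\mathbb E_{\tilde P(x,y)}[\Phi(X,Y)].$$

For $\psi=\theta\cdot\Phi(x,\cdot)$, define the adversarial loss and the structured hinge loss:
$$A(\theta;x,y)=\Omega-\psi(y),\qquad\Omega=\min_{\hat p}\max_{\check y}\big\{\mathbb E_{\hat p}\operatorname{ed}(\hat Y,\check y)+\psi(\check y)\big\},$$
$$H(\theta;x,y)=\max_{\check y}\big\{\operatorname{ed}(y,\check y)+\psi(\check y)\big\}-\psi(y).$$
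Write $A(\theta)$ and $H(\theta)$ for their training averages. Linear programming duality gives $V=\min_\theta A(\theta)$.

For a metric loss, the two objectives are comparable. Related comparisons appear in Nowak *et al.* [2022].

**Lemma 1.** *For every $\theta,x,y$, we have $A\le H\le2A$. Every highest-scoring path $v$ satisfies $\operatorname{ed}(v,y)\le H$.*

*Proof.* Taking $\hat p$ concentrated on $y$ gives $A\le H$. An optimal $\hat p$ satisfies $\mathbb E_{\hat p}\operatorname{ed}(\hat Y,y')\le\Omega-\psi(y')$ for every $y'$. The triangle inequality gives $\operatorname{ed}(y,\check y)\le2\Omega-\psi(y)-\psi(\check y)$, so $H\le2A$. The last claim follows from $\psi(v)\ge\psi(y)$. □

Responses to single strings also suffice against an explicitly listed mixed strategy $\hat p$. Let $L(y)=\mathbb E_{\hat p}\operatorname{ed}(\hat Y,y)$, and let $u$ minimize $L$ over the support of $\hat p$. For every $y$, the triangle inequality gives
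$$L(u)\le2L(y),\qquad\operatorname{ed}(u,y)\le3L(y),\qquad L(y)\le L(u)+\operatorname{ed}(u,y).$$
An $\alpha$-best response $\check y$ to $u$ therefore satisfies $(3\alpha+2)L(\check y)+\psi(\check y)\ge L(y)+\psi(y)$ for all $y$.

### 3.2 An Oracle for Arbitrary Lattices

The *class* of a segment $z$ consists of its first node, its last node, and the substring $\pi(z)$. Algorithm 1 repeatedly joins segments and keeps one from each class.

**Algorithm 1** Lattice Oracle

*Input:* a lattice and references $\mathcal U$. *Output:* a list of paths.

1. Let $R_0$ contain every arc. For each pair of nodes and each substring of a reference, add a highest-scoring segment between those nodes that spells the substring, if there is one.
2. For $\ell=1,\dots,\lceil\log_2T\rceil$:
   - Let $C_\ell$ contain $R_{\ell-1}$ and every segment formed by joining two members of $R_{\ell-1}$.
   - Let $R_\ell$ contain one highest-scoring member of each class occurring in $C_\ell$.
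3. Let $C=\bigcup_\ell C_\ell$. For each $j=0,\dots,T$, output a highest-scoring path of the form $z_1\cdots z_m$ with all $z_i\in C$ and $\sum_i\delta(z_i)\ge j$, if there is one.
4. Output every member of $C$ that runs from source to sink.

Segments here have at least one arc. There are polynomially many classes, so all the sets have polynomial size. Step 1 is a dynamic program over nodes and positions in the substring. Step 3 treats members of $C$ as arcs and runs the Viterbi algorithm with a counter for $\sum_i\delta(z_i)$. The counter is at most $T$, since $\delta(z)$ is at most the length of $z$. The algorithm therefore runs in polynomial time.

**Theorem 2.** *Let $y$ be any path, and let $D=\operatorname{ed}(\mathcal U,y)$. The list returned by Algorithm 1 contains a path $y'$ with $\psi(y')\ge\psi(y)$ that, when $D\ge1$, also satisfies*
$$\operatorname{ed}(\mathcal U,y')\ge\frac D{2h-1},\qquad h=\big\lceil\log_2\min\{T,\,2D+1\}\big\rceil.$$
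*In particular, a $(2\lceil\log_2T\rceil-1)$-best response can be computed in deterministic polynomial time.*

*Proof.* Step 3 with $j=0$ outputs a highest-scoring path, which handles $D=0$. Suppose $D\ge1$, and fix an optimal alignment of $y$ to a nearest reference.

Make each arc whose letter is edited a separate piece. Also cut $y$ wherever a reference letter is skipped. Every other piece spells a substring of the reference. There are at most $\min\{T,2D+1\}\le2^h$ pieces. Replace each by a member of $R_0$ with the same endpoints, the same string, and no smaller score. Call the result $y^0$.

For $\ell=1,\dots,h-1$, join the pieces of $y^{\ell-1}$ in consecutive pairs, leaving one unpaired if necessary. This writes $y^{\ell-1}=z_1\cdots z_m$ with $z_i\in C_\ell$. Let $z'_i\in R_\ell$ be the retained member of the class of $z_i$, and set $y^\ell=z'_1\cdots z'_m$. This is a path, and $\psi(y^\ell)\ge\psi(y^{\ell-1})\ge\psi(y)$.

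Put $s_\ell=\sum_i\delta(z_i)$ and $s'_\ell=\sum_i\delta(z'_i)$. Since $\pi(z_i)=\pi(z'_i)$, the triangle inequality and (E1) give
$$\operatorname{ed}(y^{\ell-1},y^\ell)\le s_\ell+s'_\ell.$$
Summing over the rounds,
$$D\le\operatorname{ed}(\mathcal U,y^{h-1})+\sum_{\ell=1}^{h-1}(s_\ell+s'_\ell).\tag{3}$$
One of these $2h-1$ terms is at least $D/(2h-1)$.

Suppose it is the first. The path $y^{h-1}$ has at most two pieces, each in $R_{h-1}$. So it belongs to $C_h$ and is output in Step 4.

Otherwise, the term is an integer $j$ equal to $s_\ell$ or $s'_\ell$. Then $y^{\ell-1}$ or $y^\ell$, respectively, is feasible in Step 3 for this $j$. The path output there has score at least $\psi(y)$. By (1), its distance from $\mathcal U$ is at least $j$.

For the last claim, take $\mathcal U=\{u\}$ and $\alpha=2\lceil\log_2T\rceil-1$. Maximize $\alpha\operatorname{ed}(u,\cdot)+\psi$ over the list. □

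The proof also applies when edit costs are positive integers forming a metric on the letters and the empty symbol. The counter must then range up to $T$ times the largest cost, and the running time is polynomial in that cost.

### 3.3 A Length-Independent Oracle for Linear Chains

In a linear chain, a piece of one labeling can be spliced into another at a score cost of $O(B)$. This lets us search only at distances up to about $B$ and then combine the results.

A *patch* of a string $v$ is an interval $I$ together with a replacement $z$ of length $|I|$. Its *distance* is $\operatorname{ed}(z,v_I)$. Distances of disjoint patches need not add: in Theorem 1, applying all $2m-1$ flips moves the string by at most two edits. However, some subset always retains a constant fraction of a common lower bound.

**Lemma 2.** *Let $v$ have length $T$. Given $m$ disjoint patches, each of distance at least $\kappa>0$, one can find in deterministic polynomial time a subset whose application produces a string at distance at least $m\kappa/200$ from $v$.*

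*Proof.* Take $g\ge1$ of the patches and an interval $J$ containing them. For a subset $Q$ of these patches, let $v^Q_J$ be the patched string restricted to $J$. Fix a starting position in $v$. Call $Q$ *cheap* if $v_J^Q$ is at distance less than $g\kappa/200$ from some substring of $v$ with that start. We first show that at most $2^{g/2}$ subsets are cheap.

For a cheap $Q$, cut $v_J^Q$ at the $2g$ patch endpoints, and cut the substring correspondingly by (E2). Let $o_r$ be the position of the $r$th cut in $v$ minus the position of the $r$th endpoint. The initial offset $o_0$ is determined by the fixed start. By (E3),
$$\sum_{r=1}^{2g}|o_r-o_{r-1}|<g\kappa/200.$$

We encode $Q$ using two kinds of symbols.

- Start a tracker at $o_0$. At endpoint $r$, while the tracker is at least $\kappa/8$ away from $o_r$, move it by $\kappa/8$ toward $o_r$. For each move, record $r$ and the direction. Each move reduces the gap by $\kappa/8$, and only changes of offset increase it. So there are fewer than $g/25$ moves.
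- For each of the $g$ patch intervals whose piece costs at least $\kappa/4$ in (E2), record its index and whether the patch belongs to $Q$. There are fewer than $g/50$ such intervals.

The multiset of symbols determines $Q$. Indeed, two cheap subsets with the same multiset have the same tracker positions, so their offsets differ by less than $\kappa/4$ at every endpoint. They agree on the recorded patches. For an unrecorded patch, the two substrings aligned with its interval are at distance less than $\kappa/2$, by (E3). The two contents of that interval are therefore at distance less than $\kappa/4+\kappa/2+\kappa/4=\kappa$. Hence the subsets agree on this patch too.

There are $6g$ possible symbols, and the multiset has size at most $s=\lfloor0.06g\rfloor$. The number of cheap subsets is thus at most
$$\binom{6g+s}{s}\le(101e)^{0.06g}\le2^{g/2}.$$

Now let $g_0=\lfloor2\log_2(T+1)\rfloor+1$. The case $m=0$ is trivial. If $1\le m<g_0$, take $J=[T]$ and start at the beginning of $v$. Some subset is not cheap, and so has the required distance. Exhaustive search finds it.

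If $m\ge g_0$, divide the patches into consecutive groups of sizes between $g_0$ and $2g_0-1$. For each group, let $J$ be the smallest interval containing it. A group of size $g$ has at most $(T+1)2^{g/2}<2^g$ subsets that are cheap for some start. Exhaustive search over $O(T^4)$ subsets finds one for which $v_J^Q$ is at distance at least $g\kappa/200$ from every substring of $v$. Apply these subsets together, and use (1) with $\mathcal U=\{v\}$. □

**Theorem 3.** *For a linear chain with transition range $B$ and any reference $u$, there are deterministic algorithms that compute:*

*(a) an $O(\log(2+B))$-best response in polynomial time;*

*(b) a $2401$-best response in time $2^{O(B)}$ times a polynomial.*

*Neither factor depends on the length, the number of tags, or the unary scores.*

*Proof.* Let $v$ be a highest-scoring labeling, and let $K=\max\{1,\lceil B\rceil\}$. The *deficit* of a labeling is $\Delta(y)=\psi(v)-\psi(y)\ge0$. The deficit of a patch of $v$ is that of the labeling obtained by applying it alone. Deficits of disjoint patches add, up to an error of at most $2B$ at each boundary where two patches touch.

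*Step 1: local lists.* For every interval $I$, we compute a list of patches on $I$ with the following property. For each patch on $I$ of distance $r\le K$, some listed patch has no larger deficit and has distance at least $r/\gamma$.

For (a), apply Theorem 2 to the trellis on $I$, with reference $v_I$. Fold the two boundary transitions into the unary scores. This gives $\gamma=2\lceil\log_2(2K+1)\rceil-1$.

For (b), we obtain $\gamma=1$ using the bounded-distance automaton of Ukkonen [1985]. Augment the Viterbi state with the current row of the edit distance table against $v_I$, with entries truncated at $K$. The next truncated row depends only on this row and the next tag. Entries at least $K$ from the diagonal equal $K$, and adjacent entries differ by at most one. So at most $(K+1)3^{2K}$ rows occur at each position. List a patch of least deficit for each truncated final distance.

*Step 2: moving away from $v$.* Call a listed patch *strong* if its distance is at least $K/\gamma$. By weighted interval scheduling, find disjoint strong patches, with deficits $\Delta_1,\dots,\Delta_m$, that maximize
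$$M=\sum_{j=1}^m(4K-\Delta_j).$$
The empty family is allowed. Lemma 2 gives a labeling $y^\circ$ with $\operatorname{ed}(v,y^\circ)\ge mK/(200\gamma)$. Since deficits are nonnegative, $\Delta(y^\circ)\le\sum_j\Delta_j+2Km$. With $\beta=1200\gamma$, we get
$$\beta\operatorname{ed}(v,y^\circ)-\Delta(y^\circ)\ge M.\tag{4}$$

Let $\mathcal C$ consist of $v$, $y^\circ$, and the labelings listed for $I=[T]$. We claim that for every labeling $y$, some $y'\in\mathcal C$ satisfies
$$\beta\operatorname{ed}(v,y')+\psi(y')\ge\operatorname{ed}(v,y)+\psi(y).\tag{5}$$

If $\operatorname{ed}(v,y)<K$, this follows from Step 1. Otherwise, scan $y$ from the left, ending a patch whenever its distance reaches $K$. Appending a letter to each of two strings raises their distance by at most one. So this produces $q\ge1$ patches of distance exactly $K$, followed by a possibly empty remainder of distance less than $K$.

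Let the $q$ patches have deficits $\Delta'_1,\dots,\Delta'_q$. By (E1), $\operatorname{ed}(v,y)\le2qK$. There are at most $q$ boundaries, and the remainder has nonnegative deficit, so $\Delta(y)\ge\sum_j\Delta'_j-2qK$. Therefore
$$\operatorname{ed}(v,y)-\Delta(y)\le\sum_{j=1}^q(4K-\Delta'_j)\le M.$$
The last inequality holds because Step 1 supplies, on each of these intervals, a strong patch of no larger deficit. Together with (4), this proves (5).

*Step 3: moving away from $u$.* For $y$ and $y'$ as in (5), the triangle inequality gives
$$\begin{aligned}\operatorname{ed}(u,y)+\psi(y)&\le\operatorname{ed}(u,v)+\beta\operatorname{ed}(v,y')+\psi(y')\\&\le(\beta+1)\operatorname{ed}(u,v)+\beta\operatorname{ed}(u,y')+\psi(y').\end{aligned}$$
Let $y''$ be whichever of $v$ and $y'$ is farther from $u$. Since $\psi(v)\ge\psi(y')$, the last expression is at most $(2\beta+1)\operatorname{ed}(u,y'')+\psi(y'')$. Maximizing this quantity over $\mathcal C$ gives a $(2400\gamma+1)$-best response. □

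Part (b) runs in polynomial time whenever $B=O(\log T)$. This includes chains whose transition scores are logarithms of probabilities bounded below by $T^{-O(1)}$.

### 3.4 Learning via Convex Optimization

**Theorem 4.** *Given training lattices and $\varepsilon>0$, let $\alpha=2\lceil\log_2T\rceil-1$. In time polynomial in the input size and $\log(1/\varepsilon)$, one can compute parameters $\hat\theta$ and a number $\bar V$ with*
$$V\le A(\hat\theta)\le H(\hat\theta)\le\bar V\le\alpha\min_\theta H(\theta)+\varepsilon\le2\alpha V+\varepsilon.\tag{6}$$
*The Viterbi predictor with parameters $\hat\theta$ has expected edit distance at most $2\bar V$ against every adversary feasible in (2).*

*Proof.* We run the ellipsoid method [Grötschel *et al.*, 1988] with an approximate oracle, a device also used by Carr and Vempala [2002].

Minimizing $H$ is a linear program in $\theta$ and one slack variable per example, with coefficients of polynomial bit length. It therefore has a minimizer in a computable box $\Theta=[-W,W]^d$ with $\log W$ polynomial. Write $H^*=\min_\Theta H$.

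At a query point $\theta\in\Theta$, compute for each example an $\alpha$-best response $\check y$ to its label $y$, under the scores $\alpha\theta\cdot\Phi$. Define the affine function
$$f_\theta(\theta')=\mathbb E_{\tilde P}\big[\operatorname{ed}(y,\check y)+\theta'\cdot(\Phi(x,\check y)-\Phi(x,y))\big].$$
Then $f_\theta\le H$ everywhere. Definition 1 gives $H(\alpha\theta)\le\alpha f_\theta(\theta)$.

If $f_\theta$ is constant, stop, since then $f_\theta(\theta)\le H^*$. Otherwise keep the halfspace $\{\theta':f_\theta(\theta')\le f_\theta(\theta)\}$. At centers outside $\Theta$, cut with a face of the box.

Suppose every query has $f_\theta(\theta)>H^*+\varepsilon/\alpha$. Then no cut removes a point of $\{\theta'\in\Theta:H(\theta')\le H^*+\varepsilon/\alpha\}$. The function $H$ has a Lipschitz constant $\Lambda\ge1$ of polynomial bit length. So this set contains a copy of $\Theta$ scaled by $\min\{1,\varepsilon/(2\alpha\Lambda W\sqrt d)\}$. After polynomially many steps, the ellipsoid has smaller volume than that copy, which is a contradiction.

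Take the query with the least $f_\theta(\theta)$, and set $\hat\theta=\alpha\theta$ and $\bar V=\alpha f_\theta(\theta)$. With Lemma 1, this gives (6).

Finally, $A(\hat\theta;x,y)$ depends on $y$ only through the linear term $\hat\theta\cdot\Phi(x,y)$. Its expectation under any feasible adversary is therefore $A(\hat\theta)$. By Lemma 1, the Viterbi loss against that adversary is at most $2A(\hat\theta)\le2\bar V$. □

For linear chains, suppose instead that a box $\Theta$ is prescribed, on which the transition range is at most $B$. The same proof with Theorem 3 gives
$$V\le H(\hat\theta)\le\bar V\le\alpha\min_\Theta H+\varepsilon\le2\alpha\min_\Theta A+\varepsilon,\qquad\hat\theta\in\alpha\Theta.$$
The queried chains have transition range at most $\alpha B$. So one can take $\alpha=O(\log(2+B))$ in polynomial time, or $\alpha=2401$ with an additional factor of $2^{O(B)}$ in time.

A predictor without a certificate is easier to obtain. Any sampler that matches the training statistics is itself a feasible adversary. By the triangle inequality through the minimax predictor, its worst-case loss is at most $2V$. That argument does not reveal how large $V$ is, and it does not minimize either convex objective. Theorem 4 does both approximately.

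## 4 Extensions

### 4.1 Parse Forests

Syntax-based models represent outputs by an acyclic weighted grammar. We assume that each rule either produces two nonterminals or is a terminal rule producing at most one letter. Derivations have at most $T$ leaves, and their scores add over rules.

**Theorem 5.** *In time polynomial in $T$ and the sizes of the grammar and references, one can compute a list of derivations with the following property. For every derivation $y$, some listed $y'$ has $\psi(y')\ge\psi(y)$ and*
$$\operatorname{ed}(\mathcal U,y')\ge\frac{\operatorname{ed}(\mathcal U,y)}{2h+1},\qquad h=\lceil\log_{4/3}T\rceil.$$

*Proof.* We replace the pairing of segments by tree contraction [Miller and Reif, 1985]. A *closed fragment* is a derivation from some nonterminal. An *open fragment* is a partial derivation with exactly one unexpanded nonterminal. It spells two strings, one on each side of that nonterminal.

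Let $\delta$ of a fragment be the sum of $\delta$ over its strings. Its class consists of its root, its unexpanded nonterminal if any, and the nearest reference substrings of its strings. Exchanging two fragments of one class changes the output by at most the sum of their values of $\delta$.

Let $R_0$ contain the terminal rules and the trivial open fragments, which use no rule. Let $C_\ell$ contain $R_{\ell-1}$ and all fragments assembled from a binary rule and three members of $R_{\ell-1}$. Of these three, an open one sits above the rule and two sit below it, at least one of them closed. Prune by class to obtain $R_\ell$, for $\ell=1,\dots,h$.

Add every nontrivial fragment of $\bigcup_\ell C_\ell$ to the grammar as a rule with credit $\delta$. The original rules have credit zero. For each $j\le T$, output a highest-scoring derivation of total credit at least $j$, found by dynamic programming. Also output all computed closed fragments rooted at the start symbol.

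View $y$ as a full binary tree of rules. Each leaf carries a closed fragment from $R_0$, and each internal node carries a trivial open fragment above it. Contracting an internal node that has a leaf child merges its rule and the three adjacent fragments into one. This removes one leaf.

In a tree with $n\ge2$ leaves, at least $n/2$ internal nodes have a leaf child. At least half of those have depths of equal parity, so their contractions involve disjoint fragments. Perform these contractions, then replace every fragment by the retained member of its class. After $h$ such rounds, a single closed fragment remains.

Scores never decrease. As in (3), $\operatorname{ed}(\mathcal U,y)$ is at most the final distance plus $2h$ sums of $\delta$. Each sum is the credit of a derivation with score at least $\psi(y)$, and (1) bounds credit by distance. The argument concludes as in Theorem 2. □

### 4.2 Lists of Predictions

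An $N$-best list may consist of near-duplicates and miss very different high-scoring outputs. Theorem 2 gives lists with a coverage guarantee.

**Corollary 1.** *Let $\mathcal Y_\tau$ be the set of lattice paths with score at least $\tau$, assumed nonempty. Let $r_N$ be the least radius at which $N$ arbitrary strings cover $\mathcal Y_\tau$ in edit distance. In time polynomial in $N$ and the lattice size, one can find at most $N$ paths in $\mathcal Y_\tau$ that cover it at radius $2\alpha r_N$, where $\alpha=2\lceil\log_2T\rceil-1$.*

*Proof.* We use farthest-first traversal [Gonzalez, 1985]. Begin with a highest-scoring path. Repeat the following $N-1$ times: run Algorithm 1 with the chosen paths as references, and add the farthest listed path of score at least $\tau$.

Let $\rho$ be the final covering radius. By Theorem 2, each added path was at distance at least $\rho/\alpha$ from its predecessors. Together with a path attaining $\rho$, this gives $N+1$ paths at pairwise distance at least $\rho/\alpha$. Two of them lie within $r_N$ of the same optimal center, so $\rho/\alpha\le2r_N$. □

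## 5 Conclusion

Adversarial and maximum margin training can be carried out under edit distance itself, in polynomial time and within a logarithmic factor. For linear chains, the best-response factor depends only on the range of the transition scores, and it is constant when that range is logarithmic in the length. Fixed decomposable substitutes admit no comparable guarantee.

We do not settle whether a constant factor is achievable in polynomial time on arbitrary lattices. Our guarantees also concern the training objectives and the game value. We make no claim of Fisher consistency for edit distance with pairwise features.
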